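# Quantile Treatment Effects in Panel Data with Many Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantile treatment effect on a single treated unit when the number of latent factors may be infinite and no factor need be strong. We assume $N\asymp T$, conditionally independent errors, smooth quantile functions, randomly sampled controls that represent the treated unit, and the existence of time weights that balance the factors. The difficulty is governed by an effective number of factors $k=T^\kappa$, $\kappa<1$. Suppose the effect is constant over time at each level in an interval of quantiles. For every $\kappa<1/2$, given enough smoothness, an estimator built from convex programs is $\sqrt T$-consistent for the whole curve. Under a stability condition on the weights, it yields asymptotically exact uniform confidence bands. For $\kappa>1/2$, no estimator is uniformly $\sqrt T$-consistent. If the effect is constant over time at one level only, the minimax rate is $\sqrt{k/T}$ up to logarithms. Both lower bounds hold in exact Gaussian factor models in which the average effect remains $\sqrt T$-estimable.

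## 1 Introduction

Synthetic control methods (Abadie et al., 2010) and their factor-model versions (Xu, 2017) measure the average effect of a policy on one aggregate unit. Xu and Zheng (2025) carry this approach to the quantile treatment effect on the treated (QTT). They fit the quantile factor model of Chen et al. (2021) to the controls and run a quantile regression for the treated unit. With a fixed number of strong factors, they prove asymptotic normality at each quantile level. They leave open uniform inference across levels, and inference based on matrix completion.

A fixed number of quantile factors is a fragile assumption. In the leading example of Xu and Zheng, the idiosyncratic term is $\lambda_{3i}f_{3t}u_{it}$ with Gaussian $u_{it}$. Add an independent standard normal measurement error. The mean does not change, but the $\tau$-th quantile now contains $(1+\lambda_{3i}^2f_{3t}^2)^{1/2}\Phi^{-1}(\tau)$. This kernel has infinite rank, with factors of every degree of weakness. How much factor structure does inference on the QTT really need?

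In this paper, we answer that question for panels with $N\asymp T$, under the sampling, smoothness and balance conditions of Section 3. Call $k$ an *effective number of factors* if $k$ factors fit the conditional quantiles with mean squared error $O(k/T)$. Every bounded panel has such a $k\le T$. For $k=T^\kappa$ with $\kappa<1$, the minimax rates are as follows.

| The QTT is constant over time | Minimax error | $\sqrt T$ rate |
|---|---|---|
| at each level in an interval | $T^{-1/2}+k/T$ | possible if $\kappa<1/2$, impossible if $\kappa>1/2$ |
| at one level only | $\sqrt{k/T}$ | impossible if $\kappa>0$ |

The first row holds up to a power of $T$ that vanishes as the smoothness in the quantile level grows. The second holds up to logarithms. Below the threshold in the first row, and under a stability condition, we obtain Gaussian limits and asymptotically exact uniform bands. We verify the conditions for nonseparable models that are Hölder of order $\beta>p/2$ in a $p$-dimensional latent state.

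The two rates have a simple source. Factors below the noise level cannot be separated from noise. They average out of a mean, but they widen a distribution and so move its quantiles by their variance, $k/T$. If the treated density can move with them, they shift a quantile by their standard deviation, $\sqrt{k/T}$. Restricting the effect at neighbouring levels rules this out. The level-by-level model of Xu and Zheng is therefore inherently more sensitive to the number of factors.

In the related literature, Chen and Feng (2025) allow finitely many factors to be weak at some levels, provided each is strong at another. Liu (2026) allows dependent errors. Gunsilius (2023) uses microdata within each unit. For nonseparable panels, Fernández-Val et al. (2021) and Juodis and Weidner (2026) prove consistency results. Feng (2020) and Deaner et al. (2026) obtain normal limits for effects averaged over many treated units. Liu and Xu (2026) use exchangeable units to predict counterfactual outcomes. Zhu (2019) and Armstrong et al. (2022) study weak factors in mean models of bounded rank. To our knowledge, neither $\sqrt T$ inference on the conditional QTT without a rank bound nor the two lower bounds have appeared before.

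Several of our tools are borrowed. Nuclear-norm quantile regression is studied by Alquier et al. (2019) and Belloni et al. (2023). Our pseudo-outcomes are recentered influence functions (Firpo et al., 2009; Kallus and Oprescu, 2023), cross-fitted as in Chernozhukov et al. (2018). Time weights come from Arkhangelsky et al. (2021), and Arkhangelsky and Hirshberg (2023) analyse balancing on noisy outcomes. The critical values use the pivotality exploited by Chernozhukov et al. (2009). The lower bounds build on moment matching (Lepski et al., 1999) and the second-moment calculation for spiked matrices (Perry et al., 2018). Kong and Valiant (2017) and Shen (2026) study related problems of spectrum and noise-level estimation.

Section 2 presents the model and the procedure, and Section 3 the theory. Section 4 applies it to nonseparable panels. Section 5 gives extensions and Section 6 concludes. All proofs are in the Appendix.

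## 2 Framework

### 2.1 Model

There are units $i=1,\dots,N+1$ and periods $t=1,\dots,T$. Only unit 1 is treated, in the periods with $d_t=\mathbf 1(t>T_0)=1$. There is no anticipation or interference. We condition on all common shocks, so the subscript $t$ carries them.

Unit $i$ has a latent type $\alpha_i$ in a standard Borel space. Let $q_t(\alpha,\cdot)$ be the quantile function of the untreated outcome of type $\alpha$. Let $M_{it}$ be the quantile function of the observed outcome given $\alpha_i$, so that $M_{it}=q_t(\alpha_i,\cdot)$ in untreated cells. We assume
$$y_{it}=M_{it}(U_{it}),\qquad U_{it}\ \text{i.i.d. uniform and independent of the types}.\tag{2.1}$$

Fix a compact interval $\mathcal U\subset(0,1)$ and a nondegenerate compact interval $\mathcal T$ in its interior. The QTT $\delta(u)$ is defined by
$$M_{1t}(u)=q_t(\alpha_1,u)+\delta(u)d_t,\qquad t=1,\dots,T.\tag{2.2}$$
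The *interval model* imposes (2.2) for all $u\in\mathcal U$. The *single-level model* imposes it only at one $\tau\in\mathcal T$. Xu and Zheng (2025) study (2.2) at a given level with $q_t(\alpha_i,\tau)=\lambda_i(\tau)'f_t(\tau)$.

Dropping the subscript $t$ denotes a vector in $\mathbb R^T$, and $|\cdot|$ is the Euclidean norm. We write $s_{it}(u)=\partial_uM_{it}(u)$. For functions on $\mathcal T$, $\|\cdot\|$ is the supremum norm.

### 2.2 Estimation

The procedure uses the constants $K\ge1$ and $m\ge3$ of Section 3. Let $\rho_u(x)=x(u-\mathbf 1(x\le0))$ and $\varpi(x)=(|x|-K)_+^2$.

Take equally spaced levels $u_0<\dots<u_J$ spanning $\mathcal T$, where $J\ge m$ is a power of two, and set $\|a\|_J=\max_j|a(u_j)|$. On each grid interval, let $\mathcal Ia$ be the polynomial of degree $m-1$ that interpolates $a$ at $m$ consecutive nodes, including both endpoints. Split the controls into halves $I_1$ and $I_2$, of sizes $n_1$ and $n$.

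#### 2.2.1 Estimating the Factor Space

**Algorithm 1.** Let $\lambda=\sqrt{T\log T}$. At each grid level $u$:

*Step 1.* Let $\widehat Q$ minimize $\sum_{i\in I_1}\sum_t\{\rho_u(y_{it}-X_{it})+\varpi(X_{it})\}+\lambda\|X\|_*$ over matrices $X$, where $\|\cdot\|_*$ is the nuclear norm.

*Step 2.* Let $\widehat S_u\subset\mathbb R^T$ be spanned by $d$ and the right singular vectors of $\widehat Q$ whose singular values exceed $\lambda$.

#### 2.2.2 Constructing Pseudo-Outcomes

**Algorithm 2.** For each $i\in I_2\cup\{1\}$, toss independent fair coins $c_{it}\in\{0,1\}$, common to all levels. At each grid level $u$:

*Step 1.* For $h=0,1$, let $\widehat x^h$ minimize $\sum_t\{\mathbf 1(c_{it}\ne h)\rho_u(y_{it}-x_t)+\varpi(x_t)\}$ over $x\in\widehat S_u$. Let $\widehat M_{it}(u)$ be $\widehat x^{c_{it}}_t$, clipped to $[-K,K]$.

*Step 2.* Let $\widehat s_{it}(u)$ be a one-sided derivative of $\mathcal I\widehat M_{it}$ at $u$, clipped to $[0,K]$.

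*Step 3.* Set $Z_{it}(u)=\widehat M_{it}(u)+\widehat s_{it}(u)\{u-\mathbf 1(y_{it}\le\widehat M_{it}(u))\}$.

The conditional mean of $Z_{it}(u)$ equals $M_{it}(u)$ up to second-order errors. The quantile problem thus becomes a problem about means.

#### 2.2.3 Estimating the Quantile Treatment Effects

Let $\mathcal V=\{v\in\mathbb R^T:\max_t|v_t|\le K,\ v'd=T\}$, and fix a penalty $\mu\ge1$.

**Algorithm 3.**

*Step 1.* Compute
$$\widehat v=\arg\min_{v\in\mathcal V}\Big\{\widehat B(v)+\mu\frac{|v|^2}{T}\Big\},\qquad \widehat B(v)=\frac1{n\sqrt T}\sum_{i\in I_2}\|v'Z_i\|_J .$$

*Step 2.* Set $\widehat\delta=\mathcal I(\widehat v'Z_1/T)$.

Every program above is convex. In the single-level model, we use the grid $\{\tau\}$, set $\widehat s=0$, and call the resulting estimator $\widetilde\delta(\tau)$.

### 2.3 Inference

**Algorithm 4.**

*Step 1.* Draw i.i.d. uniforms $U_t^*$, and let $G^*$ be the interpolant of the values $T^{-1/2}\sum_t\widehat v_t\widehat s_{1t}(u_j)\{u_j-\mathbf 1(U_t^*\le u_j)\}$.

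*Step 2.* Given the data, let $\widehat\sigma^2(\tau)$ be the variance of $G^*(\tau)$, and let $\widehat c$ be the $(1-\gamma)$-quantile of $\|G^*\|$. The band is $\widehat\delta\pm\widehat c/\sqrt T$.

## 3 Asymptotic Theory

All objects may vary with $T$, except $K$, $m$, $\mathcal T$ and $\mathcal U$. Constants hidden in $\lesssim$ depend only on these four.

**Assumption 1 (Sampling).** $T/K\le N\le KT$, and the control types are i.i.d. with law $\Pi$. One of the following holds.

(a) $\alpha_1$ is independent of the control types, and its law has density at most $K$ with respect to $\Pi$.

(b) $\alpha_1$ is fixed, and $q(\alpha_1,u)=\int w_u(\alpha)q(\alpha,u)\,d\Pi$ with $|w_u|\le K$, for each $u\in\mathcal T$.

**Assumption 2 (Smoothness).** On $\mathcal U$, every $q_t(\alpha,\cdot)$ and $M_{1t}$ is $m$ times continuously differentiable. These functions and their first $m$ derivatives are bounded by $K$, and their first derivatives are at least $1/K$.

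**Assumption 3 (Effective Number of Factors).** For each $u\in\mathcal T$ there is a subspace $S_u\subset\mathbb R^T$ of dimension at most $k$ with $\int\operatorname{dist}(q(\alpha,u),S_u)^2\,d\Pi\le Kk$.

**Assumption 4 (Identification).** Some $v\in\mathcal V$ satisfies $B(v)\le K$, where
$$B(v)=T^{-1/2}\int\|v'q(\alpha,\cdot)\|\,d\Pi .$$

Assumption 1(a) permits selection of the treated unit on its type. Assumption 1(b) holds for any bounded treated loading in a strong-factor model with bounded i.i.d. control loadings. Assumption 2 requires no moments of the outcome. Assumption 3 places no lower bound on factor strength, and it lets the factors and their number change with $u$. Assumption 4 says that $d$ is not explained by the factors.

Put $r_T=(k\log T/T)^{1/2}$.

**Theorem 1.** *Under Assumptions 1–4, the following hold for $T$ large enough.*

*(i) In the interval model, if $J^2r_T\le1$, then*
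$$\mathbb E\|\widehat\delta-\delta\|\lesssim\mu T^{-1/2}+J^2r_T^2+J^{-m}.$$
*In particular, when $r_T\to0$, the choices $\mu=1$ and $J\asymp r_T^{-2/(m+2)}$ give the rate $T^{-1/2}+(k\log T/T)^{m/(m+2)}$.*

*(ii) In the single-level model, $\mathbb E|\widetilde\delta(\tau)-\delta(\tau)|\lesssim\mu T^{-1/2}+r_T$.*

For inference, the imbalance of the weights must be of smaller order than the sampling error. Define
$$\Psi_T(b)=\min\{|v|^2/T:\ v\in\mathcal V,\ B(v)\le b\}.$$

**Assumption 5 (Stability).** $\mu\to\infty$. For each $b\in(0,1)$, $\Psi_T(b)$ is eventually finite and $\mu\{\Psi_T(b)-\Psi_T(1)\}\to0$.

In words, tightening the permitted imbalance by a constant factor costs little in the length of the weights. Section 4 gives primitive conditions.

**Theorem 2.** *In the interval model, let Assumptions 1–5 hold, and suppose*
$$J^2r_T\to0,\qquad\sqrt T\,(J^2r_T^2+J^{-m})\to0.\tag{3.1}$$
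*Then $\|\sqrt T(\widehat\delta-\delta)-G_T\|\to_p0$, where $G_T$ interpolates the values*
$$T^{-1/2}\sum_t\widehat v_ts_{1t}(u_j)\{u_j-\mathbf 1(U_{1t}\le u_j)\}.$$
*Moreover, $\sqrt T\{\widehat\delta(\tau)-\delta(\tau)\}/\widehat\sigma(\tau)\to_d\mathcal N(0,1)$ for each $\tau\in\mathcal T$, and*
$$\mathbb P\big(|\widehat\delta(\tau)-\delta(\tau)|\le\widehat c/\sqrt T\ \text{ for all }\tau\in\mathcal T\big)\to1-\gamma,\qquad\widehat c=O_p(1).$$

Condition (3.1) holds with $J\asymp T^{1/(2m)}\log T$ whenever $k\le T^\kappa$ and $\kappa<1/2-1/m$. The procedure then needs no knowledge of $k$.

We turn to lower bounds. Let $\mathcal P_k$ and $\mathcal P_k(\tau)$ be the interval and single-level models under Assumptions 1–4.

**Theorem 3.** *Fix $\tau\in\mathcal T$, $m\ge3$ and $\kappa<1$. Suppose $N\asymp T$, $T_0/T\to\pi\in(0,1)$ and $1\le k\le T^\kappa$, and let $K$ be a large enough constant. There is $c>0$ such that, for large $T$, every estimator $\check\delta$ satisfies*

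$$\text{(i)}\qquad\sup_{\mathcal P_k}\ \mathbb P\Big(|\check\delta-\delta(\tau)|\ge c\Big\{\frac1{\sqrt T}+\frac{k}{T\log^2T}\Big\}\Big)\ge\frac14,$$

$$\text{(ii)}\qquad\sup_{\mathcal P_k(\tau)}\ \mathbb P\Big(|\check\delta-\delta(\tau)|\ge c\Big\{\frac1{\sqrt T}+\frac{\sqrt{k/T}}{\log^3T}\Big\}\Big)\ge\frac14 .$$

*Both bounds hold even if the untreated outcomes follow an exact model with at most $k$ factors and i.i.d. Gaussian errors.*

Theorems 1 and 3 give the table in Section 1. The lower bounds do not exploit the approximation error allowed by Assumption 3. Nor do they come from confounding. The factors in the proof are drawn i.i.d. over time, so a before–after comparison estimates the average effect at rate $\sqrt T$. Those designs also satisfy Assumption 5 whenever $\mu\to\infty$ and $\mu=o(\sqrt T)$.

## 4 Application to Nonseparable Panels

Let $q_t(\alpha,u)=g(\alpha,f_t,u)$ with $f_t\in[0,1]^p$. The function $g$ and the law $\Pi$ are fixed, $g$ is continuous in $f$, and $g$ satisfies the bounds of Assumption 2 at every $f$. Suppose $T_0/T\to\pi\in(0,1)$.

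The states $f_t$ are independent of the types and the $U_{it}$. Before and after $T_0$, they are stretches of two stationary sequences with summable strong mixing coefficients and marginal laws $P_0$ and $P_1$. Let $\nu$ be the limiting pooled law of $(f_t,d_t)$.

**Proposition 1.** *For $K$ large enough, the following hold.*

*(i) If all $g(\alpha,\cdot,u)$ lie in one $\beta$-Hölder ball, then Assumption 3 holds with $k\asymp T^{p/(2\beta+p)}$.*

*(ii) Suppose that $P_0$ and $P_1$ are not mutually singular. Alternatively, suppose that $g$ is linear in $f$ and that $d$ is not $\nu$-almost surely linear in $f$. Then there is a finite constant $\Psi_\infty$ such that $\Psi_T(b)\to_p\Psi_\infty$ for every $b>0$.*

Under (ii), Assumptions 4 and 5 hold in probability if $\mu\to\infty$ slowly enough. By a subsequence argument, this suffices for the conclusions of Theorem 2. Under (i), (ii) and Assumptions 1–2, the bands are therefore valid in the interval model whenever $\beta>p/2$ and $1/m<1/2-p/(2\beta+p)$.

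The type may be infinite-dimensional. No smoothness is required in the type or in the density ratio of the two regimes, and the regimes need only overlap partially.

## 5 Extensions

### 5.1 Time-Varying QTT

Replace $\delta(u)d$ in (2.2) by a path $\Delta(u)\in\mathbb R^T$ that vanishes before treatment. Suppose $\operatorname{dist}(\Delta(u),\mathcal D)^2\le Kk$ for a known space $\mathcal D$ of dimension at most $k$. Use $\mathcal D$ in place of $d$ in Algorithm 1, and add to $\mathcal V$ the constraints $v_t=T/(T-T_0)$ for $t>T_0$.

With Assumptions 4 and 5 imposed on this set, Theorems 1 and 2 hold for the post-treatment average of $\Delta_t(u)$. Indeed, the proofs use constancy of the effect only twice: to place its path near $\widehat S_u$, and to identify $v'\Delta(u)/T$ with the target. Paths that are Lipschitz in $t/T$ after treatment require $k\asymp T^{1/3}$, which is below the threshold.

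### 5.2 A Fixed Penalty

For every $\zeta>0$ there is a $\mu_0$, depending only on $\zeta$, $\gamma$ and the constants, with the following property. Take any fixed $\mu\ge\mu_0$ and any sequence of interval models satisfying Assumptions 1–4, (3.1), and $\Psi_T(b)-\Psi_T(1)\to0$ for all $b\in(0,1)$. Then every limit point of the coverage probability is within $\zeta$ of $1-\gamma$. If this failed, a diagonal sequence with $\mu\to\infty$ would contradict Theorem 2.

## 6 Conclusions

In the setting of Section 3, inference on the QTT curve needs neither finite rank nor strong factors. It tolerates nearly $\sqrt T$ effective factors when the effect is restricted on an interval of levels. It tolerates no polynomially growing number when the effect is restricted at one level.

Our results have limits. For fixed $m$, the range $1/2-1/m\le\kappa\le1/2$ is not settled. Unlike Xu and Zheng (2025), we sample the control types at random, use one weight vector for all levels, and require the treated errors to be conditionally independent over time. We do not resolve their conjecture on the normality of their own unsmoothed estimator, and we have not studied finite-sample performance.

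## Appendix A: Proofs

All minimizers are chosen measurably. We use four standard facts.

**(F1)** Let $\phi_a$ be independent random 1-Lipschitz functions vanishing at 0, and let $\varepsilon_a$ be independent signs. For $p\ge1$, the $L^p$ norm of $\sup_{x\in\mathcal C}|\sum_a\{\phi_a(x_a)-\mathbb E\phi_a(x_a)\}|$ is at most four times that of $\sup_{x\in\mathcal C}|\sum_a\varepsilon_ax_a|$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

**(F2)** Consider an $n\times T$ matrix with independent centered entries that are uniformly bounded or standard Gaussian. Its operator norm has $L^p$ norm $O(\sqrt n+\sqrt T+\sqrt p)$ (Vershynin, 2018, Theorem 4.4.5).

**(F3)** Consider $n$ i.i.d. positive semidefinite $k\times k$ matrices with mean $I$ and norm at most $R$. Their average dominates $I/2$ with probability at least $1-ke^{-n/(8R)}$ (Tropp, 2012, Theorem 1.1).

**(F4)** A nonzero centered Gaussian element of $C(\mathcal T)$ gives positive probability to every ball around 0, and its norm has a continuous distribution function (Bogachev, 1998, Chapters 3–4).

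Polynomial interpolation gives $\|\mathcal Ia\|\lesssim\|a\|_J$ and $\|\mathcal Ia-a\|\lesssim J^{-m}\|a^{(m)}\|$. The error in the first derivative is $O(J^{1-m}\|a^{(m)}\|)$.

### A.1 Lemmas

**Lemma 1.** *Fix a cell and $u\in\mathcal T$. Write $M=M_{it}(u)$ and $s=s_{it}(u)$, and let $F$ be the distribution function of $y_{it}$ given $\alpha_i$. For all real $x$ and $a\in\{1/2,1\}$,*
$$|F(M+x)-u|\lesssim|x|,\qquad|F(M+x)-u-x/s|\lesssim x^2,$$
$$a\,\mathbb E[\rho_u(y_{it}-x)-\rho_u(y_{it}-M)\mid\alpha_i]+\varpi(x)\asymp(x-M)^2 .$$

**Proof.** On a neighbourhood of $M$ of fixed radius, $F$ is the inverse of $M_{it}$. This gives the first two bounds there, and they are trivial elsewhere.

The expectation equals $\int_0^{x-M}\{F(M+z)-u\}\,dz$. It therefore lies between constant multiples of $\min\{(x-M)^2,|x-M|\}$ and $(x-M)^2$. Finally, $\varpi(x)\le(x-M)^2$ always, and $\varpi(x)\ge(x-M)^2/4$ when $|x-M|\ge4K$. ∎

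**Lemma 2.** *At each grid level $u$, and for each $i\in I_2\cup\{1\}$, $\mathbb E|\widehat M_i(u)-M_i(u)|^2\lesssim Tr_T^2$.*

**Proof.** *Step 1.* Let $Q$ have rows $q(\alpha_i,u)'$, $i\in I_1$. Let $P$ project onto $S_u$, and put $A=QP$ and $R_0=\lambda\sqrt k$. The squared row norms of $Q-A$ are i.i.d., bounded by $K^2T$, with mean at most $Kk$. By Bernstein's inequality, $\|Q-A\|_F\lesssim R_0$ with probability at least $1-1/T$. Condition on such types.

For $R=C_1R_0$, define
$$\mathcal C=\{\Delta:\|\Delta\|_F\le R,\ \|\Delta\|_*\le4\sqrt kR\}.$$
Apply (F1) and (F2) with $p=\log T$. With probability at least $1-1/T$, the centered increment of the loss from $A$ to $A+\Delta$ is at most $CR\sqrt{kT}$ on $\mathcal C$.

Since $A$ has rank at most $k$, decomposability of the nuclear norm gives $\|A+\Delta\|_*-\|A\|_*\ge\|\Delta\|_*-3\sqrt k\|\Delta\|_F$. By Lemma 1, the increment of the objective is thus at least
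$$c\|\Delta\|_F^2-CR_0^2+\lambda(\|\Delta\|_*-3\sqrt k\|\Delta\|_F)-CRR_0/\sqrt{\log T}.$$
For large $C_1$ and $T$, this is positive when $\|\Delta\|_F=R$, and also when $\|\Delta\|_*=4\sqrt kR$. Convexity gives $\|\widehat Q-A\|_F\lesssim R_0$.

*Step 2.* Let $\widehat P$ project onto the retained singular vectors. The squared singular values of $\widehat Q$ beyond the $k$-th sum to $O(R_0^2)$. Hence $\operatorname{rank}\widehat P\lesssim k$, and $\|\widehat Q(I-\widehat P)\|_F^2\le k\lambda^2+CR_0^2$. It follows that $\|A(I-\widehat P)\|_F\lesssim R_0$.

Let $a_i=Pq(\alpha_i,u)$ and $\Sigma=\mathbb Ea_ia_i'$. Apply (F3) on $S_u$ to the matrices $a_ia_i'+C(\log T)P$, standardized by their mean. With probability at least $1-1/T$,
$$\Sigma\preceq2A'A/n_1+C(\log T)P .$$
Take the trace against $I-\widehat P$ and use Assumption 3. This gives $\int\operatorname{dist}(q(\alpha,u),\widehat S_u)^2d\Pi\lesssim k\log T$.

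On the exceptional events, both this integral and $\dim\widehat S_u$ are $O(T)$. By Assumption 1, and because $d\in\widehat S_u$,
$$\mathbb E\dim\widehat S_u+\mathbb E\operatorname{dist}(M_i(u),\widehat S_u)^2\lesssim k\log T .$$

*Step 3.* Condition on $\widehat S_u$ and $\alpha_i$. Let $D=\dim\widehat S_u$, and let $x^*$ be the projection of $M_i(u)$ on $\widehat S_u$. Let $W_R$ be the supremum of the centered loss increment over the ball of radius $R$ around $x^*$ in $\widehat S_u$. By (F1), $\mathbb EW_R^4\lesssim R^4D^2$.

For $R\ge C|x^*-M_i(u)|$, convexity and Lemma 1 show that $|\widehat x^h-x^*|>R$ implies $W_R\ge cR^2$. This event has probability $O(D^2/R^4)$. Integrating over $R$ gives $\mathbb E|\widehat x^h-M_i(u)|^2\lesssim D+|x^*-M_i(u)|^2$. Clipping cannot increase the error. ∎

In the interval model, define
$$\epsilon_{it}(u)=s_{it}(u)\{u-\mathbf 1(U_{it}\le u)\},\qquad R_i=Z_i-M_i-\epsilon_i,$$
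$$b_T=\sqrt T(J^2r_T^2+J^{-m})+J^{2-m}+(J^2r_T)^{1/2}.$$
In Lemmas 3–5 we assume $J^2r_T\le1$, which implies $J\le T$.

**Lemma 3.** *With $\varsigma=Jr_T+J^{1-m}$, we have $\mathbb E|\widehat s_i(u_j)-s_i(u_j)|^2\lesssim T\varsigma^2$. Moreover,*
$$\mathbb E\sup_{v\in\mathcal V}\frac1{n\sqrt T}\sum_{i\in I_2}\|v'R_i\|_J\lesssim b_T,\qquad\frac1{\sqrt T}\,\mathbb E\|\widehat v'R_1\|_J\lesssim b_T .$$

**Proof.** Put $e=\widehat M-M$. Interpolation gives
$$|\widehat s_{it}-s_{it}|(u_j)\lesssim J\sum_{|l-j|<m}|e_{it}(u_l)|+J^{1-m},$$
so Lemma 2 yields the first claim.

Fix a level and a fold $h$. Condition on the data of $I_1$, all types and coins, and the cells outside fold $h$. In fold $h$, the $R_{it}$ are then independent. By Lemma 1, their means satisfy
$$\big|e_{it}-\widehat s_{it}\{F(M_{it}+e_{it})-u\}\big|\lesssim|e_{it}|\,|\widehat s_{it}-s_{it}|+e_{it}^2,$$
and their variances are $O((\widehat s_{it}-s_{it})^2+|e_{it}|)$. By the Cauchy–Schwarz inequality, the means contribute $O(\sqrt T(r_T\varsigma+r_T^2))$ to each expression in the lemma.

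Let $D$ be the matrix of centered parts for $I_2$. Symmetrization and contraction give
$$\mathbb E\sup_{\max|v_t|\le1}\sum_i|v'D_i|\le\sum_i(\mathbb E|D_i|^2)^{1/2}+2\,\mathbb E\sum_t\Big|\sum_i\varepsilon_iD_{it}\Big|\le(\sqrt n+2\sqrt T)(\mathbb E\|D\|_F^2)^{1/2}.$$
After normalization, this is $O((\varsigma^2+r_T)^{1/2})$. For unit 1, the same bound follows from a variance calculation, because $\widehat v$ depends only on the controls. Summing over the two folds and the $J+1$ levels gives $O(b_T)$. ∎

For $v\in\mathcal V$ and $K$-Lipschitz functions $s_t:\mathcal T\to[1/K,K]$, let $G_{v,s}$ interpolate the values $T^{-1/2}\sum_tv_ts_t(u_j)\{u_j-\mathbf 1(U_t\le u_j)\}$.

**Lemma 4.** *(i) $\mathbb E\|G_{v,s}\|^4\lesssim1$.*

*(ii) If $J\to\infty$, every sequence of such processes has a subsequence converging weakly to a centered Gaussian element of $C(\mathcal T)$. Its variance is bounded away from zero on $\mathcal T$.*

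*(iii) If $J\to\infty$, then for each $\zeta>0$ there is $p_\zeta>0$ such that, uniformly in $v$, $s$ and nonrandom $a$,*
$$\mathbb E\|a+G_{v,s}\|_J\ge\mathbb E\|G_{v,s}\|_J+p_\zeta(\|a\|_J-\zeta)-o(1).$$

**Proof.** Write $G=G_{v,s}$. For distinct grid points, Rosenthal's inequality gives
$$\mathbb E|G(u)-G(u')|^4\lesssim|u-u'|^2+|u-u'|/T\lesssim|u-u'|^2 .$$
Within a grid interval, $|G(u)-G(u')|$ is at most $CJ|u-u'|$ times a sum of $m-1$ adjacent grid increments. The moment bound therefore extends to all $u,u'$. Kolmogorov's criterion gives (i) and tightness.

The Lindeberg theorem makes every limit Gaussian. The variance is bounded below because $v'd=T$ implies $|v|^2\ge T$. This proves (ii).

By (i) and (ii), the 1-Wasserstein distance between the laws of $G$ and $-G$ tends to zero uniformly. By (F4), eventually $\mathbb P(\|G\|<\zeta)\ge p_\zeta>0$, also uniformly. Claim (iii) now follows from
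$$\tfrac12(\|a+G\|_J+\|a-G\|_J)\ge\|G\|_J+(\|a\|_J-\|G\|_J)_+ .\qquad∎$$

**Lemma 5.** *Fix a nonrandom $v^\circ\in\mathcal V\cup\{0\}$ and $x\in(0,2K]$. For a control $i$, let $H(v)=T^{-1/2}\,\mathbb E\|v'q(\alpha_i,\cdot)+v^{\circ\prime}\epsilon_i\|_J$. Then*
$$\mathbb E\sup_{v\in\mathcal V,\ |v-v^\circ|\le x\sqrt T}\big|\widehat B(v)-\widehat B(v^\circ)-H(v)+H(v^\circ)\big|\lesssim x^{1/4}+\frac{\log^2T}{\sqrt T}+b_T .$$

**Proof.** Let $\psi_i(v)=T^{-1/2}\|v'q(\alpha_i,\cdot)+v^{\circ\prime}\epsilon_i\|_J$, and let $\widehat H$ be its average over $I_2$. Sobolev's inequality in $u$ gives
$$|\psi_i(v)-\psi_i(w)|^2\le(v-w)'\Omega_i(v-w),\qquad\Omega_i=\frac CT\int_{\mathcal T}(qq'+\dot q\dot q')(\alpha_i,u)\,du,$$
where $\dot q=\partial_uq$. Here $\operatorname{tr}\Omega_i\lesssim1$. Gaussian symmetrization and the Sudakov–Fernique inequality bound the expected supremum of the increments of $\widehat H-H$ by
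$$Cn^{-1}x\sqrt T\,\mathbb E\Big(\operatorname{tr}\sum_i\Omega_i\Big)^{1/2}\lesssim x .$$

By Lemma 3, it remains to bound $(n\sqrt T)^{-1}\sum_i\|\Delta'\epsilon_i\|_J$ over $|\Delta|\le x\sqrt T$ and $\max|\Delta_t|\le2K$. Condition on the types. Chain along the dyadic subgrids with $2^l+1$ points, starting at $l=l_0$.

By (F2), each point of the starting grid contributes $O(x)$. At level $l>l_0$, the supremum is bounded by a maximum over a sign vector for $\Delta$ and, for each unit, a sign and a link. There are at most $2^T2^{(l+2)n}$ choices. Each gives a sum of $nT$ independent, bounded, centered terms of variance $O(2^{-l})$. By Bernstein's inequality, level $l$ contributes $O(\sqrt{l2^{-l}}+l/\sqrt T)$.

The total is $O(2^{l_0}x+2^{-l_0/3}+T^{-1/2}\log^2T)$, and the middle term is absent if $2^{l_0}=J$. Take $2^{l_0}\asymp\min\{J,x^{-3/4}\}$. ∎

**Lemma 6.** *For $\theta\in[0,1]$, let $Y_\theta=S_\theta+\sigma Z$, where $Z$ is a standard normal vector independent of $(S_\theta,H_\theta)$. Suppose the characteristic function $\varphi_\theta$ of $Y_\theta$ is continuously differentiable in $\theta$, with*
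$$\partial_\theta\varphi_\theta(x)=\mathbb E[P(x;H_\theta)e^{\mathrm ix'Y_\theta}].$$
*Here $P(\cdot;H)$ is a homogeneous polynomial of degree $l$. Let $Z^{\mathbb C}$ be an independent standard complex normal vector. Then*
$$\mathrm{TV}(Y_0,Y_1)\le\sigma^{-l}\sup_\theta\big(\mathbb E|P(Z^{\mathbb C};H_\theta)|^2\big)^{1/2}.$$

**Proof.** Write $P=\sum_\iota p_\iota x^\iota$, and let $\mathrm{He}_\iota$ be the Hermite polynomials. Put $\Xi_\theta=(\mathrm i\sigma)^{-l}\sum_\iota p_\iota\mathrm{He}_\iota(Z)$. Since
$$\mathbb E[\mathrm{He}_\iota(Z)e^{\mathrm i\sigma x'Z}]=(\mathrm i\sigma x)^\iota\,\mathbb Ee^{\mathrm i\sigma x'Z},$$
we have $\partial_\theta\varphi_\theta(x)=\mathbb E[\Xi_\theta e^{\mathrm ix'Y_\theta}]$. By uniqueness of Fourier transforms,
$$\mathbb P(Y_1\in A)-\mathbb P(Y_0\in A)=\int_0^1\mathbb E[\Xi_\theta\mathbf 1(Y_\theta\in A)]\,d\theta .$$
Finally, $\sigma^{2l}\,\mathbb E|\Xi_\theta|^2=\mathbb E\sum_\iota|p_\iota|^2\iota!=\mathbb E|P(Z^{\mathbb C};H_\theta)|^2$. ∎

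### A.2 Proof of Theorem 1

Let $B_J$ be $B$ with $\|\cdot\|_J$ in place of $\|\cdot\|$. Lemma 5 with $v^\circ=0$ and $x=K$ gives
$$\mathbb E\sup_{\mathcal V}|\widehat B-B_J|\lesssim1+b_T.\tag{A.1}$$
Comparing $\widehat v$ with the vector in Assumption 4 yields $\mathbb EB_J(\widehat v)\lesssim\mu+b_T$. Since $\widehat v'd=T$,
$$\sqrt T(\widehat\delta-\delta)=G_T+T^{-1/2}\mathcal I\{\widehat v'q(\alpha_1,\cdot)\}+T^{-1/2}\mathcal I(\widehat v'R_1)+\sqrt T(\mathcal I\delta-\delta).\tag{A.2}$$

Given the controls and $\alpha_1$, the process $G_T$ has the law of $G_{\widehat v,s_1}$, so Lemma 4(i) applies. Given the controls, the second term has expected norm $O(B_J(\widehat v))$ by Assumption 1. The last two terms have expected norm $O(b_T)$. This proves (i).

In (ii), $Z_i=M_i+e_i$ at level $\tau$, and there is no term $\epsilon_i$. By Lemma 2, $\mathbb E\sup_{\mathcal V}|v'e_i|/\sqrt T\lesssim\sqrt Tr_T$. The same argument applies with $\sqrt Tr_T$ in place of $b_T$, using only the first paragraph of the proof of Lemma 5. ∎

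### A.3 Proof of Theorem 2

By (3.1), $J\to\infty$ and $b_T\to0$. Interpolation gives $B_J\le B\le CB_J+o(1)$ on $\mathcal V$.

**Step 1: the weights are stable.** Fix $b\in(0,1/2)$. Let $v^\circ$ attain $\Psi_T(b)$, and put $\eta=\Psi_T(b)-\Psi_T(1)$. The function $\Psi_T$ is convex and nonincreasing, so $\Psi_T(c)\ge\Psi_T(b)-2\eta(1+c)$ for all $c\ge0$.

Apply this to the midpoint of $\widehat v$ and $v^\circ$. With $x=|\widehat v-v^\circ|/\sqrt T$, the parallelogram law gives
$$\frac{|\widehat v|^2-|v^\circ|^2}{T}\ge\frac{x^2}{2}-2\eta\{3+B(\widehat v)\}.$$
The definition of $\widehat v$ then implies
$$\widehat B(\widehat v)+\mu x^2/2\le\widehat B(v^\circ)+2\mu\eta\{3+B(\widehat v)\}.$$
By (A.1), $\widehat B(\widehat v)\ge cB(\widehat v)-O_p(1)$ and $\widehat B(v^\circ)=O_p(1)$. Since $\mu\eta\to0$, we obtain
$$B(\widehat v)=O_p(1),\qquad x^2=O_p(1/\mu),\qquad\widehat B(\widehat v)\le\widehat B(v^\circ)+o_p(1).$$

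**Step 2: the imbalance vanishes.** Lemma 5 with radius $\mu^{-1/4}$ gives $H(\widehat v)\le H(v^\circ)+o_p(1)$. Let $H_0=T^{-1/2}\,\mathbb E\|v^{\circ\prime}\epsilon_i\|_J$. The triangle inequality gives $H(v^\circ)\le H_0+b$. Lemma 4(iii), applied given $\alpha_i$, gives
$$H(v)\ge H_0+p_\zeta\{B_J(v)-\zeta\}-o(1)\quad\text{uniformly in }v.$$
Hence $B_J(\widehat v)\le\zeta+b/p_\zeta+o_p(1)$.

The estimator does not depend on $b$ or $\zeta$. Letting $b\to0$ and then $\zeta\to0$ shows that $B_J(\widehat v)\to_p0$. The expansion now follows from (A.2).

**Step 3: critical values.** Let $G^\circ$ be $G^*$ with $s_1$ in place of $\widehat s_1$. Its conditional law is the law of $G_T$ given the controls and $\alpha_1$. By Lemma 3, $\mathbb E\|G^*-G^\circ\|^2\lesssim J\varsigma^2\to0$. Thus $\widehat\sigma^2(\tau)$ differs from the conditional variance of $G_T(\tau)$ by $o_p(1)$. Lemma 4(ii) gives the normal limit.

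Lemma 4(ii) and (F4) also imply
$$\lim_{h\to0}\ \limsup_{T}\ \sup_{v,s,z}\ \mathbb P\big(\big|\|G_{v,s}\|-z\big|\le h\big)=0 .$$
The conditional distribution functions of $\|G^*\|$ and $\|G_T\|$ are therefore uniformly close in probability, and they are asymptotically equicontinuous. With the expansion, this gives coverage tending to $1-\gamma$. Lemma 4(i) gives $\widehat c=O_p(1)$. ∎

### A.4 Proof of Theorem 3

Write $z_u=\Phi^{-1}(u)$ and $L=\lceil2\log T\rceil$. The term $T^{-1/2}$ follows from a two-point comparison with $q_t(\alpha,u)=z_u$ and constant effects $0$ and $c/\sqrt T$. We may therefore assume $k\ge\sqrt T$ in (i) and $k\ge L^6$ in (ii).

In each case we construct two priors, indexed by $\theta\in\{0,1\}$. They will separate $\delta(\tau)$, while the laws of the data will be $o(1)$ apart in total variation. Le Cam's method then gives the claim.

**The common design.** Untreated outcomes are
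$$y^0_{it}=e_t(\alpha_i)+\sigma Z_{it},\qquad e_t(\alpha)=\sum_l\sqrt{a_l}\,\alpha_lf_{tl}.$$
The sum has at most $k-1$ terms, $a_l\lesssim1/T$, $\sigma^2\in[1,2]$, and the $Z_{it}$ are i.i.d. standard normal. The type coordinates $\alpha_l$ and, under the prior, the factors $f_{tl}$ are independent signs in (i) and independent standard normals in (ii). Then $q_t(\alpha,u)=e_t(\alpha)+\sigma z_u$ has at most $k$ factors.

Let $\Pi_0$ be this law of types. To meet Assumption 2, all types are actually drawn from $\Pi_0$ conditioned on a set $\mathcal A$ on which $\max_t|e_t(\alpha)|\le1$. Since $k/T\le T^{\kappa-1}$, exponential tail bounds make the prior mean of $\Pi_0(\mathcal A^c)$ equal to $o(1/N)$. This remains true with the extra restrictions imposed in (ii). The conditioning therefore changes the law of the data by $o(1)$, and we ignore it when computing distances.

Let $v^*\in\mathcal V$ be proportional to the demeaned vector $d$. Then $B(v^*)=O_p(\sqrt{k/T})$ under the prior, so Assumption 4 holds with prior probability tending to one.

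Because $q$ contains $\sigma z_u$, any $v$ with $B(v)\le1$ has $|\sum_tv_t|\lesssim\sqrt T$. Hence $\Psi_T(1)\ge|v^*|^2/T-O(T^{-1/2})$. This justifies the remark on Assumption 5 after the theorem.

**Part (i).**

*Step 1: the priors.* Put $a_*=\{(N+1)T\}^{-1/2}/4$ and $\bar a=a_*/2$. By Markov's polynomial inequality, a polynomial of degree $L$ with derivative 1 at 0 has supremum at least $\bar a/(2L^2)$ on $[0,\bar a]$. By Hahn–Banach duality, there are laws $\nu_0,\nu_1$ on $[0,\bar a]$ with equal moments of orders $2,\dots,L$, whose means differ by at least $\bar a/L^2$.

Under prior $\theta$, draw $a_1,\dots,a_{k-1}$ i.i.d. from $\nu_\theta$, and set $\sigma^2=2-\sum_la_l$. The two prior means of $\sigma^2$ differ by at least $(k-1)\bar a/L^2$. The prior standard deviations are at most $\sqrt k\,\bar a$, which is of smaller order.

*Step 2: one factor.* Let $\alpha$ and $f$ be vectors of independent signs, of lengths $N+1$ and $T$. Let $\Lambda_a$ be the likelihood ratio of the matrix $\sqrt a\,\alpha f'+\sqrt{1-a}\,Z$ with respect to $Z$.

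Under the first law, the mean of $\mathrm{He}_\iota$ is $a^{|\iota|/2}\,\mathbb E\,\mathrm{He}_\iota(\alpha f')$. It vanishes for odd $|\iota|$ by symmetry. It also vanishes for $|\iota|=2$, because the entries of $\alpha f'$ are uncorrelated with unit variance. Hence
$$\Lambda_a=1+\sum_{l\ge2}a^lh_l,$$
where the $h_l$ are orthogonal in $L^2$ and do not depend on $a$.

Let $S$ and $S'$ be independent sums of $N+1$ and $T$ signs. Mehler's formula gives, for $a\le a_*$,
$$\mathbb E\Lambda_a^2=\Big\{\frac{e^{-a^2/(1-a^2)}}{\sqrt{1-a^2}}\Big\}^{(N+1)T}\,\mathbb E\exp\Big(\frac{aSS'}{1-a^2}\Big)\le\{1-4a^2(N+1)T\}^{-1/2}\le2 .$$
The term in braces is at most one, and the inequality uses the sub-Gaussian bound for each sum. Consequently,
$$\Big\|\int\Lambda_a\,d(\nu_0-\nu_1)\Big\|_2^2\le\sum_{l>L}\bar a^{2l}\|h_l\|_2^2\le2\cdot4^{-L}.$$

*Step 3: all factors.* For each $l$, the matrix of untreated outcomes is distributed as a sum of two independent terms. The first is the one-factor matrix with strength $a_l$. The second consists of the other factors and noise of variance $1-\sum_{l'\ne l}a_{l'}$. Replacing $\nu_0$ by $\nu_1$ one factor at a time bounds the total variation by $k2^{-L}\to0$.

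*Step 4: the treatment.* For $t>T_0$, let $y_{1t}=y^0_{1t}+V_t$. The $V_t$ are independent, equal to 0 with probability $p_0=(1+\tau)/2$ and to $c_0$ otherwise. This operation is the same under both priors, so it does not increase total variation.

The interval model holds, with $\delta(u)$ equal to the $u$-quantile of $\sigma Z+V$ minus $\sigma z_u$. By implicit differentiation,
$$\partial_\sigma\delta(\tau)\to z_{\tau/p_0}-z_\tau>0\quad\text{as }c_0\to\infty,$$
uniformly in $\sigma^2\in[1,2]$. Fix $c_0$ large. Assumption 2 then holds for large $K$, and the priors separate $\delta(\tau)$ by order $k/(TL^2)$.

**Part (ii).**

*Step 1: the priors.* Set $\sigma=1$, and use $L$ groups of $n_0=\lfloor(k-1)/L\rfloor$ factors. Group $j$ has strength
$$a_j=\bar a\sin^2\{(2j-1)\pi/(4L)\},\qquad\bar a=\frac1{8C_2T},$$
where $\pi$ here is the circle constant and $C_2$ is chosen in Step 3. These are Chebyshev nodes, and $a_j\ge\bar a/(4L^2)$. The Lagrange weights for extrapolation to 0 are $\ell_j=(-1)^{j-1}L^{-1}\cot\{(2j-1)\pi/(4L)\}$. They satisfy
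$$|\ell_j|\le2,\qquad\sum_j\ell_j=1,\qquad\sum_j\ell_ja_j^l=0\quad(1\le l<L).\tag{A.3}$$

Put $\omega=\sqrt{\bar an_0}/(8L^{3/2})$, which is of order $\sqrt{k/T}/L^2$. Let superscripts denote groups, and require on $\mathcal A$ that $|\alpha^{(j)}|^2\ge n_0/2$ for all $j$. For $\theta\in[0,1]$, we can then choose vectors $b^{(j)}\in\mathbb R^{n_0}$, measurably in $(\alpha_1,\theta)$, with
$$|b^{(j)}|^2=1/L,\qquad\sqrt{a_j}\,\alpha_1^{(j)\prime}b^{(j)}=\theta\omega\ell_j .$$
The component of $b^{(j)}$ orthogonal to $\alpha_1^{(j)}$ has squared length at least $1/(2L)$.

Let $\xi_t=\sum_jb^{(j)\prime}f_t^{(j)}$, which is standard normal given $\alpha_1$. Require also on $\mathcal A$ that $\max_t|\xi_t|\le L$.

Fix a smooth, compactly supported law $W$ with mass $\tau$ below $z_\tau-2$ and the rest above $z_\tau+2$. For $t>T_0$, give $y_{1t}$ the conditional law
$$p_t\,\mathcal N\big(e_t(\alpha_1)+\delta_\theta,\,1\big)+(1-p_t)W,\tag{A.4}$$
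where
$$p_t=\tfrac18e^{\xi_t/L+1/(2L^2)},\qquad\delta_\theta=(1-\theta)\omega/L .$$
On $\mathcal A$ we have $p_t\in[1/22,1/2]$, so Assumption 2 holds for large $K$. The $\tau$-quantile of (A.4) is exactly $e_t(\alpha_1)+z_\tau+\delta_\theta$. The single-level model therefore holds with $\delta(\tau)=\delta_\theta$. The separation is $\omega/L\asymp\sqrt{k/T}/L^3$.

*Step 2: a Gaussian experiment.* Suppose we observe the controls, all of $y_1^0$, and $w_t=\xi_t+Z_t^*$. Here $Z_t^*$ is standard normal, has covariance $(1-\theta)\omega$ with $Z_{1t}$, and is independent of everything else.

For $t>T_0$, output $y^0_{1t}$ with probability $\min\{1,e^{w_t/L}/8\}$, and otherwise output a draw from $W$. This rule does not depend on $\theta$. Without the minimum, exponential tilting shows that it produces exactly (A.4). On $\mathcal A$, the minimum binds only if $Z_t^*>L$, so it changes the law by $o(1/T)$ per period.

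It therefore suffices to bound the total variation between $\theta=0$ and $\theta=1$ in this experiment. We do so given $\alpha_1$, under the restriction $|\alpha_1^{(j)}|^2\ge n_0/2$ alone.

*Step 3: the distance.* Let $\varphi_\theta$ be the characteristic function of the controls, $y_1^0$ and $w$, at arguments $X\in\mathbb R^{N\times T}$ and $x_1,x_2\in\mathbb R^T$. Put $V=X'X$ and $R_j=(I+a_jV)^{-1}$. Integrating first the control types and then the factors gives
$$\log\varphi_\theta=-\theta\omega\sum_j\ell_j\,x_1'R_jx_2-(1-\theta)\omega\,x_1'x_2+(\text{terms free of }\theta).$$
Expand $R_j=\sum_{l<L}(-a_jV)^l+(-a_jV)^LR_j$. By (A.3),
$$\partial_\theta\log\varphi_\theta=-\omega\sum_j\ell_j(-a_j)^Lx_1'V^LR_jx_2 .$$

Choose $o_j\perp\alpha_1^{(j)}$ with $o_j'b^{(j)}=1$ and $|o_j|^2\le2L$. Let $\zeta_j=(o_j'f_t^{(j)})_{t\le T}$. The same Gaussian integration shows that the expectation of $\zeta_j$ times the Fourier exponential is $\mathrm iR_jx_2\,\varphi_\theta$. So Lemma 6 applies with
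$$P=\mathrm i\omega\sum_j\ell_j(-a_j)^Lx_1'V^L\zeta_j,$$
which is homogeneous of degree $2L+1$. The noise covariance dominates $I/2$, so we may take $\sigma^2=1/2$ in that lemma.

By (F2), a standard complex Gaussian $X$ satisfies $\mathbb E\|X\|_{op}^{4L}\le(C_2T)^{2L}$ for a constant $C_2$. Also $\mathbb E|x_1|^2=T$ for standard complex Gaussian $x_1$, and $\mathbb E|\zeta_j|^2\le2LT$. The total variation is therefore at most
$$CL^{3/2}T(2C_2\bar aT)^L=CL^{3/2}T\,4^{-L}\to0 .\qquad∎$$

### A.5 Proof of Proposition 1

For (i), piecewise Taylor polynomials in $f$ form a space of dimension at most $k$ with uniform approximation error $O(k^{-\beta/p})$. Assumption 3 requires $Tk^{-2\beta/p}\lesssim k$, which gives the stated $k$.

For (ii), write $z_t=(f_t,d_t)$. Call a function $v(f,d)$ *feasible* if
$$|v|\le K,\qquad\int v(f,d)\,d\;\nu(\mathrm df,\mathrm dd)=1,\qquad\int v\,g(\alpha,f,u)\,\mathrm d\nu=0,$$
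where the last identity holds for all $u\in\mathcal T$ and $\Pi$-almost all $\alpha$. Let $\Psi_\infty$ be the infimum of $\int v^2\,\mathrm d\nu$ over feasible functions.

For large $K$, some feasible function has $\sup|v|<K$. In the linear case, rescale the residual from projecting $d$ on $f$. Otherwise let $p_0,p_1$ be densities of $P_0,P_1$, and put $p_\wedge=\min(p_0,p_1)$. Take $v(f,1)=c\,p_\wedge/\{(1-\pi)p_1\}$ and $v(f,0)=-c\,p_\wedge/(\pi p_0)$, with $c=1/\int p_\wedge$.

*Lower bound.* Pass to a subsequence along which the empirical law of $z_t$ converges weakly to $\nu$ almost surely. Take weights attaining $\Psi_T(b)$. Any weak limit of the signed measures that put mass $v_t/T$ at $z_t$ has a density $v$ with respect to $\nu$, bounded by $K$. Its squared $L^2$ norm is at most the limit of $|v|^2/T$. Since $B(v)\le b$, Fatou's lemma shows that this density is feasible. Hence $\Psi_T(b)\ge\Psi_\infty-o_p(1)$.

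*Upper bound.* Fix $\zeta>0$. By convex combination, choose a feasible $v$ with $\sup|v|<K$ and $\int v^2\,\mathrm d\nu\le\Psi_\infty+\zeta$. Let $v_t$ be $v(z_t)$, multiplied by $\pi T/T_0$ before treatment and by $(1-\pi)T/(T-T_0)$ after it.

View $\Gamma(z)=(g(\cdot,f,\cdot),d)$ as a bounded element of the separable Hilbert space $L^2(\Pi;H^1(\mathcal T))\times\mathbb R$, and set
$$\Theta_T=\sqrt T\Big\{T^{-1}\sum_tv_t\Gamma(z_t)-(0,1)\Big\}.$$
This vector is centered. It is tight, because bounded stationary Hilbert-valued sequences with summable strong mixing coefficients obey the central limit theorem (Merlevède et al., 1997).

Moreover, $\Theta_T$ lies in the closure of $\{\int h\Gamma\,\mathrm d\nu:h\text{ bounded}\}$. Indeed, any vector orthogonal to this set is orthogonal to $\Gamma$ almost surely. So, for any $b'>0$, with probability at least $1-\zeta$, $\Theta_T$ is within $b'$ of $\int h\Gamma\,\mathrm d\nu$ for some $h$ in a fixed finite family of bounded functions.

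Replace $v_t$ by $v_t-h(z_t)/\sqrt T$. Then rescale by a factor $1+O_p(T^{-1/2})$ so that $v'd=T$. The new weights eventually lie in $\mathcal V$. By the law of large numbers and Sobolev's inequality, they satisfy
$$B(v)\le Cb'+o_p(1),\qquad|v|^2/T\le\Psi_\infty+\zeta+o_p(1).$$
Taking $b'<b/C$ and letting $\zeta\to0$ completes the proof. ∎
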